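# When do robust anytime bandit policies exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic bandit whose environment is known to lie in a set $\Theta$, and ask for which $f$ an anytime policy can keep its regret of order $\log n$ with probability $1-O(1/f(n))$. Salomon and Audibert (2011) gave conditions on a pair of environments meant to exclude every $f$ that outgrows all powers of $\log n$. We show that these conditions are neither necessary nor, as stated, sufficient. We replace them with a necessary and sufficient condition, valid for every $\Theta$ and for rates ranging from just above polylogarithmic to polynomial. For many classes, including all countable ones and all those with finitely many reward values, the condition is explicit in terms of a truncated Kullback–Leibler divergence. We also prove that the polylogarithmic barrier can be broken on $\Theta$ exactly when the expected regret can be given a common sublogarithmic order.

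## 1. Introduction

In a multi-armed bandit problem, an agent repeatedly pulls one of $K$ arms and observes a random reward from that arm. Its regret is the reward lost by not always pulling the best arm. Often the number $n$ of rounds is not fixed beforehand, and the agent needs an *anytime* policy, which does not depend on $n$.

The expected regret of good policies is of order $\log n$ (Lai and Robbins, 1985; Auer et al., 2002). Deviations were studied by Audibert et al. (2009). For each $\alpha$, they gave an anytime policy whose regret is logarithmic with probability $1-O(\log^{-\alpha}n)$. When $n$ is known, they reached probability $1-O(1/n)$. Salomon and Audibert (2011) showed that anytime policies cannot beat the powers of $\log n$ if all reward laws on $[0,1]$ are allowed. They deduced this from a theorem about a general set $\Theta$ of environments, and gave partial converses for finite sets, Bernoulli laws and a known optimal mean.

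Later work quantified these deviations. Fan and Glynn (2021) obtained tail exponents for policies with optimal expected regret, and Panda and Agrawal (2026) extended their upper bounds to nonparametric models. Simchi-Levi et al. (2023) found the order of the best tail compatible with a given expected regret. Gupta et al. (2026) obtained an exact exponent for Gaussian arms. These results concern particular models in which the arms vary independently. For structured sets $\Theta$, conditions are known for bounded or sublogarithmic expected regret (Agrawal et al., 1989; Graves and Lai, 1997; Lattimore and Munos, 2014), and for the success of the greedy policy (Slivkins et al., 2025). To our knowledge, the sets on which a given confidence level is attainable have not been characterized.

We give such a characterization with no assumption on $\Theta$ (Theorem 3.2), and make it explicit for a large family of sets (Theorem 4.1). We also determine exactly when the conclusion of Salomon and Audibert's theorem holds (Theorem 5.1).

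Several ingredients are borrowed. Comparing two environments at two exponentially separated times is the idea of Salomon and Audibert, building on the change of measure of Lai and Robbins. Countable covers by closed sets come from the theory of consistent testing (Dembo and Peres, 1994; Ermakov, 2014; see also Boeken et al., 2026). Lemma 7.3 is a standard type of compactness argument, in the line of Hoeffding (1965); see Ram and Ramdas (2026) for a related sequential result. Majority votes and doubling are classical.

Section 2 fixes the definitions and Section 3 states the main result. Section 4 gives the policy and the explicit criteria. Section 5 relates deviations to expected regret, and Section 6 contains examples. The longer proofs are collected in Section 7.

## 2. Problem setup and definitions

An environment is a tuple $\theta=(\nu_1,\dots,\nu_K)$ of laws on $[0,1]$, with means $\mu_1,\dots,\mu_K$. The set $\bar\Theta$ of all environments is compact and metrizable for weak convergence, which is the topology used throughout. Under $\mathbb P_\theta$, the variables $X_{k,v}\sim\nu_k$ are independent, and the $v$-th pull of arm $k$ returns $X_{k,v}$. Policies may use an independent random seed. A *horizon* policy may also use $n$.

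The agent knows a set $\Theta\subset\bar\Theta$ containing $\theta$. Like Salomon and Audibert, we require nothing of environments with several best arms, so we delete them from $\Theta$. We write $k^*=k^*(\theta)$ for the best arm, $\Delta$ for its gap to the second best, and $\Theta_k=\{\theta\in\Theta:k^*(\theta)=k\}$.

Let $T_k(n)$ be the number of pulls of arm $k$ in $n$ rounds, and let $S_n=n-T_{k^*}(n)$. The regret
$$\hat R_n=\sum_{v\le n}X_{k^*,v}-\sum_k\sum_{v\le T_k(n)}X_{k,v}$$
satisfies $\Delta\,\mathbb E_\theta S_n\le\mathbb E_\theta\hat R_n\le\mathbb E_\theta S_n$.

**Definition 1.** A positive function $f$ is *attainable* on $\Theta$ if some anytime policy satisfies
$$\forall\theta\in\Theta,\ \exists C,\ \forall n\ge2,\qquad \mathbb P_\theta(S_n\ge C\log n)\le C/f(n).\tag{1}$$

It is enough to check (1) for large $n$. By a union bound, (1) is the property called $f$-w$\mathcal T$ by Salomon and Audibert. For $f$ at most polynomial, their Proposition 2.1 says that replacing $S_n$ by $\hat R_n$ gives an equivalent property.

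We call $f$ *superpolylogarithmic* if $f(n)/\log^\alpha n\to\infty$ for every $\alpha$. Only such functions are of interest, since the powers of $\log n$ are always attainable.

**Definition 2.** A *rate* is a function $f(n)=e^{g(\log n)}$, where $g:(0,\infty)\to(0,\infty)$ is nondecreasing, $g(x)/x$ is nonincreasing, and $g(x)/\log x\to\infty$. We set $\beta_f=\lim_{x\to\infty}g(x)/x$.

Examples are $n^\beta$, with $\beta_f=\beta$, and $\exp(\log^\gamma n)$ for $0<\gamma<1$, with $\beta_f=0$. We will often use
$$g(ax)\le a\,g(x)\quad(a\ge1),\qquad g(x)\ge\beta_fx.\tag{2}$$

**Lemma 2.1.** *Let $x_r,u_r>0$ satisfy $x_r\uparrow\infty$ and $u_r/\log x_r\to\infty$. There is a rate with $g(x_r)\le u_r$ for all $r$ and $g(x)\le\sqrt x/4$ for all $x$. In particular, every superpolylogarithmic function eventually dominates a rate with $\beta_f=0$.*

*Proof.* Take $g(x)=\min\{\sqrt x/4,\ \inf_r u_r\max(1,x/x_r)\}$. Each term has both monotonicity properties. Terms with $x_r\le\sqrt x$ are at least $\sqrt x\inf_ru_r$. For $x>1$, the others are at least $\frac12(\log x)\,u_r/\log x_r$. Hence $g(x)/\log x\to\infty$. For a superpolylogarithmic $F$, use $x_n=\log n$ and $u_n=\log F(n)$ for large $n$. ∎

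A *$(k,s,t)$-event* is an event determined by the first $s$ rewards of arm $k$ and the first $t$ rewards of every other arm.

**Definition 3.** A *cover* of $\Theta$ is a sequence $(A_i,k_i)_{i\ge1}$ of possibly empty sets $A_i\subset\bar\Theta$ and arms $k_i$, such that each $\theta\in\Theta$ lies in some $A_i$ with $k_i=k^*(\theta)$. It is *compact* if all the $A_i$ are compact. An event $E$ has *errors $(\delta,\delta')$* for $(i,j)$ if
$$\mathbb P_\theta(E^c)\le\delta\ \text{ for all }\theta\in A_i,\qquad \mathbb P_{\tilde\theta}(E)\le\delta'\ \text{ for all }\tilde\theta\in A_j.$$
The cover is *$f$-testable* if there are integers $C_i\ge1$ with the following property. Whenever $k_i\ne k_j$, for all large $r$ (depending on $i,j$), some $(k_i,2^r,C_ir)$-event $E_{ijr}$ has errors
$$\big(e^{-g(r)},\ e^{-g(2^r/C_j)}\big).$$

This definition involves no policy. It asks for tests with fixed sample sizes, between two sets at a time.

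## 3. Impossibility result

Theorem 3.3 of Salomon and Audibert (2011; we refer to the arXiv version) states that no superpolylogarithmic function is attainable if there are $\theta,\tilde\theta\in\Theta$ and an arm $k$ such that

- (a) $\nu_k=\tilde\nu_k$;
- (b) $k=k^*(\theta)\ne k^*(\tilde\theta)$;
- (c) $\tilde\nu_\ell\big(\frac{d\nu_\ell}{d\tilde\nu_\ell}>0\big)>0$ for all $\ell\ne k$.

Condition (c) is too weak. Let $\Theta$ consist of
$$\theta=(\mathrm{Ber}(1/2),\mathrm{Ber}(1/4)),\qquad\tilde\theta=(\mathrm{Ber}(1/2),\delta_1).$$
All three conditions hold with $k=1$. Pull arm 2 until it returns $0$, and then pull arm 1 forever. In $\tilde\theta$ there is no suboptimal pull, and in $\theta$ their number is geometric. Thus every $n^\beta$ is attainable.

The original proof needs a quantity $a^{\lfloor C\log N\rfloor}$ to exceed a multiple of $1/f(N)$, which can fail when $a<1$. The consequence drawn there for $\Theta=\bar\Theta$ is correct, and follows from Corollary 3.3 below.

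The right replacement for (c) depends on $f$. Let $\nu,\tilde\nu$ have densities $p,\tilde p$ with respect to $\nu+\tilde\nu$, and let $L=\log(p/\tilde p)\in[-\infty,\infty]$. The Kullback–Leibler divergence and its truncated version are
$$\mathcal K(\nu,\tilde\nu)=\int L\,d\nu,\qquad\mathcal K_M(\nu,\tilde\nu)=\int\min(L_+,M)\,d\nu.$$
For a rate $f$, define
$$\sigma^f_k(\theta,\tilde\theta)=\liminf_{r\to\infty}\ \frac r{g(2^r)}\sum_{\ell\ne k}\mathcal K_{M_r}(\nu_\ell,\tilde\nu_\ell),\qquad M_r=\frac{g(2^r)}{g(r)}.\tag{3}$$
Note that $g(2^r)/r\to\infty$, so $M_r\to\infty$ by (2).

**Lemma 3.1.** *Let $a$ be the sum, over $\ell\ne k$, of the mass of the part of $\nu_\ell$ that is singular with respect to $\tilde\nu_\ell$.*

1. *If $\mathcal K(\nu_\ell,\tilde\nu_\ell)<\infty$ for all $\ell\ne k$, then $\sigma_k^f(\theta,\tilde\theta)=0$.*
2. *If $\beta_f>0$, then $\sigma_k^f(\theta,\tilde\theta)=a/\beta_f$. If $\beta_f=0<a$, then $\sigma_k^f(\theta,\tilde\theta)=\infty$.*

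*Proof.* In the first case the sum in (3) is bounded. For the second, write the expression in (3) as $\frac r{g(r)}\sum_{\ell\ne k}\int\min(1,(L_\ell)_+/M_r)\,d\nu_\ell$. This sum tends to $a$ by dominated convergence. ∎

**Definition 4.** A cover is *$f$-separated* if there are numbers $c_i>0$ such that, whenever $k_i\ne k_j$, $\theta\in A_i$ and $\tilde\theta\in A_j$,
$$\sigma^f_{k_i}(\theta,\tilde\theta)\ge c_i\qquad\text{or}\qquad\mathcal K(\nu_{k_i},\tilde\nu_{k_i})>\beta_f\,c_j.\tag{4}$$

We can now state the main result.

**Theorem 3.2.** *Let $\Theta$ be any set of environments and $f$ any rate.*

1. *$f$ is attainable on $\Theta$ if and only if $\Theta$ has an $f$-testable cover.*
2. *Every $f$-testable cover is $f$-separated. Hence $f$ is not attainable if $\Theta$ has no $f$-separated cover.*

Here is the idea behind the impossibility. When arm $k$ is best, a good policy spends only $O(r)$ of its first $2^r$ rounds on the other arms. When arm $k$ is not best, the same behaviour violates the logarithmic threshold up to a time exponential in $2^r$, so it must be very unlikely. The policy therefore performs a test with very unequal errors. We bound these errors using a third environment, obtained from $\theta$ by removing the rewards whose log-likelihood ratio exceeds $M_r$.

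**Corollary 3.3.** *Let $\theta,\tilde\theta\in\Theta$ and $k$ satisfy (a) and (b).*

1. *A rate $f$ with $\sigma_k^f(\theta,\tilde\theta)=0$ is not attainable.*
2. *If $\nu_\ell\ll\tilde\nu_\ell$ for all $\ell$, no $n^\beta$ with $\beta>0$ is attainable.*
3. *If $\mathcal K(\nu_\ell,\tilde\nu_\ell)<\infty$ for all $\ell$, no superpolylogarithmic function is attainable.*

*Proof.* In the first case, the pair violates (4) in every cover. The other cases follow by Lemmas 3.1 and 2.1. ∎

## 4. Positive results

The policy that proves sufficiency in Theorem 3.2 is shown in Figure 1. It uses $(k,2^p,2^q)$-events $G_k(p,q)$, $0\le q\le p$, which are built from the cover in Section 7.2. The event $G_k(p,q)$ means that the data justify further pulls of arm $k$. Exploration increases only when no arm passes this check.

> Pull every arm once. Set $q=0$ and $p_1=\dots=p_K=0$. To *double* arm $k$ is to pull it $2^{p_k}$ more times and then add one to $p_k$. Repeat the following step.
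>
> - If $G_k(p_k,q)$ holds for some $k$, double the smallest such arm.
> - Otherwise, double every arm with $p_k=q$, and then add one to $q$.
>
> **Figure 1.** The tested doubling policy.

At the start of each step, arm $k$ has been pulled $2^{p_k}\ge2^q$ times, so the events used are observable. Only finitely many consecutive steps can pass without a pull. The policy is deterministic and anytime. We make no claim about its computational cost.

We next show that the explicit condition (4) is also sufficient on many sets.

### 4.1. $\Theta$ is countable or regular

A *cell* is a compact subset of $\bar\Theta$ whose reward laws have uniformly integrable densities with respect to one probability measure. We call $\Theta$ *regular* if it lies in a countable union of cells satisfying one of the following:

- (R1) each cell has a constant $B\ge1$ such that $\nu_\ell\le B\nu'_\ell$ for all $\ell$ and all $\theta,\theta'$ in that cell;
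- (R2) $\mathcal K(\nu_\ell,\nu'_\ell)<\infty$ for all $\ell$ and all $\theta,\theta'$ in the union of the cells.

Condition (R1) holds if $\Theta$ is countable, or if rewards take values in a fixed finite set. It also holds if all laws have densities bounded away from $0$ and $\infty$ with respect to a fixed measure, with bounds that may depend on $\theta$. Condition (R2) holds for Beta laws. Any subset of a regular set is regular, so the constraints linking the arms are arbitrary.

**Theorem 4.1.** *If $\Theta$ is regular, a rate $f$ is attainable if and only if $\Theta$ has a compact $f$-separated cover. If $\Theta$ is countable, the word "compact" may be dropped.*

**Corollary 4.2.** *If $\Theta$ is finite, a rate $f$ is attainable if and only if no $\theta,\tilde\theta,k$ satisfy (a), (b) and $\sigma^f_k(\theta,\tilde\theta)=0$.*

Indeed, if there is no such triple, the cover by singletons satisfies (4) with a small common constant. So the hypothesis in the first part of Corollary 3.3 is the weakest possible condition on a pair.

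### 4.2. Finitely many reward values

**Corollary 4.3.** *Assume that all rewards lie in a finite set $\mathcal X$.*

1. *For $\beta>0$, $n^\beta$ is attainable if and only if, for all $\tilde\theta\in\Theta$ and $k\ne k^*(\tilde\theta)$,*
$$d_k(\tilde\theta):=\inf\{\mathcal K(\nu_k,\tilde\nu_k):\ \theta\in\Theta_k,\ \nu_\ell\ll\tilde\nu_\ell\text{ for all }\ell\}>0,$$
*where $\inf\emptyset=\infty$.*
2. *Either every rate with $\beta_f=0$ is attainable, or no superpolylogarithmic function is.*

### 4.3. Bernoulli laws

Let $W_k=\{\mu_k:\theta\in\Theta_k\}$ and $V_k=\{\mu_k:\theta\in\Theta\setminus\Theta_k\}$.

**Corollary 4.4.** *Assume that all laws are Bernoulli with parameters in $(0,1)$. The rates $n^\beta$ are attainable if and only if $\overline{W_k}\cap V_k=\emptyset$ for all $k$. The rates with $\beta_f=0$ are attainable if and only if, for all $k$, the sets $W_k$ and $V_k$ lie in disjoint $F_\sigma$ sets.*

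Sufficiency in the first statement is essentially the positive half of Theorem 4.2 of Salomon and Audibert. The second statement is a bandit counterpart of the criterion of Dembo and Peres.

## 5. Horizon policies

We now determine when the polylogarithmic barrier can be broken at all. The answer can be read from the expected regret, even that of policies which know the horizon.

**Theorem 5.1.** *For any $\Theta$, the following are equivalent.*

- *(i) Some superpolylogarithmic function is attainable.*
- *(ii) There are $h(n)=o(\log n)$ and an anytime policy with $\mathbb E_\theta\hat R_n=O(h(n))$ for every $\theta\in\Theta$.*
- *(iii) The same holds with a horizon policy.*

*They imply the following condition, and are equivalent to it if $\Theta$ is a countable union of compact sets.*

- *(iv) No $\theta,\tilde\theta\in\Theta$ and $k$ satisfy (a), (b) and $\mathcal K(\nu_\ell,\tilde\nu_\ell)<\infty$ for all $\ell$.*

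The last equivalence covers every closed, open or countable set, with no domination or regularity assumption. For these sets, the theorem of Salomon and Audibert becomes an equivalence once (c) is replaced by finiteness of the divergences.

The implication from (iii) to (iv) is classical. A link between (iv) and sublogarithmic regret is known under continuity assumptions (Graves and Lai, 1997). The new points are the equivalence with (i) and the generality of $\Theta$.

## 6. Examples

### 6.1. A continuum of intermediate rates

Fix $0<\gamma<1$. Let $\lambda$ be the uniform law, and let $\tilde\lambda$ have density proportional to $\exp(-\exp(x^{-1/(1-\gamma)}))$. This density is increasing, so we can choose $z$ strictly between $1/2$ and the mean of $\tilde\lambda$. Let $\Theta=\{(\delta_z,\lambda),(\delta_z,\tilde\lambda)\}$.

Here $L(x)=\exp(x^{-1/(1-\gamma)})+\text{const}$, so $\lambda(L>M)\sim(\log M)^{\gamma-1}$. Moreover,
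$$\lambda(L>M)\le\mathcal K_M(\lambda,\tilde\lambda)/M\le\lambda(L>\sqrt M)+M^{-1/2}.$$
For $g(x)=x^{\gamma'}$ with $0<\gamma'\le1$, $\log M_r$ is of order $r$, so the expression in (3) is of order $r^{\gamma-\gamma'}$. By Corollary 4.2, $\exp(\log^{\gamma'}n)$ is attainable if and only if $\gamma'\le\gamma$. Thus even mutual absolute continuity would not repair condition (c).

### 6.2. Impossibility without a confusing pair

Let $U\subset I=[1/4,3/4]$. Consider the Bernoulli environments with means $(x,1/8)$ for $x\in U$, and $(x,7/8)$ for $x\in I\setminus U$. No pair satisfies (a) and (b). Corollary 4.4 nevertheless gives three different behaviours.

- If $U=[1/2,3/4]$, every $n^\beta$ is attainable.
- If $U=(1/2,3/4]$, no $n^\beta$ is attainable, but every rate with $\beta_f=0$ is.
- If $U=I\cap\mathbb Q$, no superpolylogarithmic function is attainable, since $I\setminus U$ is not $F_\sigma$ by Baire's theorem.

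The last case shows that (iv) does not imply (i) for general $\Theta$.

### 6.3. A set that is not regular

Let $\Theta$ consist of $\theta=(\delta_{5/8},\lambda)$ and the environments
$$\theta_x=\Big(\delta_{5/8},\ \tfrac34\delta_1+\sum_{v\ge1}2^{-v-2}\delta_{x_v}\Big),\qquad x\in[0,1]^{\mathbb N}.$$
The second arm of each $\theta_x$ is singular with respect to $\lambda$. Hence $\{\theta\}$ and $\{\theta_x:x\in[0,1]^{\mathbb N}\}$ form a compact cover that is $f$-separated for every rate.

**Proposition 6.1.** *On this set, a rate $f$ is attainable if and only if $\log f(n)=O((\log\log n)^2)$.*

Regularity therefore cannot be removed from Theorem 4.1. Theorem 3.2 still gives the exact answer.

## 7. Proofs

### 7.1. Preliminary lemmas

Suppose that (1) holds at $\theta$ with constant $C$, for a rate $f$. Then
$$\mathbb P_\theta(S_n\ge x)\le Ce^{-g(x/(2C))}\qquad\text{for }n\ge2,\ x\ge C\log n.\tag{5}$$
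Indeed, $N=\lfloor e^{x/C}\rfloor$ satisfies $N\ge n$ and $x/(2C)\le\log N\le x/C$, and $S_n\le S_N$.

For a $(k,s,t)$-event $E$, let $E^{[R]}$ be the event that at least half of $R$ copies of $E$ occur, the copies using consecutive disjoint blocks of rewards. It is a $(k,Rs,Rt)$-event. Since $2^R\delta^{R/2}\le\delta^{R/4}$ for $\delta\le1/16$,
$$E\text{ has errors }(\delta,\delta')\text{ with }\delta,\delta'\le\tfrac1{16}\ \Longrightarrow\ E^{[R]}\text{ has errors }(\delta^{R/4},\delta'^{R/4}).\tag{6}$$

**Lemma 7.1.** *If a cover is $f^a$-testable for one $a>0$, it is so for all $a>0$.*

*Proof.* For large $r$, $E_{i,j,r-4}^{[16]}$ is a $(k_i,2^r,16C_ir)$-event. By (6), it has errors $(e^{-4ag(r-4)},e^{-4ag(2^r/(16C_j))})$. Since $2g(r-4)\ge g(r)$ for $r\ge8$, the cover is $f^{2a}$-testable with constants $16C_i$. Iterate, and note that decreasing $a$ preserves testability. ∎

**Lemma 7.2.** *Fix a policy, an arm $k$ and integers $n,t\ge1$, and let $D=\{n-T_k(n)<t\}$. There is a $(k,n,t)$-event $E$ such that $\mathbb P_\theta(E)\le2\mathbb P_\theta(D)$ and $\mathbb P_\theta(E^c)\le2\mathbb P_\theta(D^c)$ for all $\theta$.*

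*Proof.* To decide $D$, run the policy until round $n$, or until it requests a $t$-th pull outside arm $k$. This uses only the seed and the permitted rewards. Let $\phi$ be the integral of $\mathbf 1_D$ over the seed. Take $E=\{\phi\ge1/2\}$ and apply Markov's inequality to $\phi$ and $1-\phi$. ∎

We will use the Donsker–Varadhan formula on a compact metric space (Dupuis and Ellis, 1997, Lemma 1.4.3):
$$\mathcal K(P,Q)=\sup_{\varphi\text{ continuous}}\Big\{\int\varphi\,dP-\log\int e^\varphi dQ\Big\}.$$
It shows in particular that $\mathcal K$ is jointly lower semicontinuous.

**Lemma 7.3.** *Let $\mathcal P,\mathcal Q$ be compact sets of laws on $[0,1]^d$, with $\mathcal K>a\ge0$ on $\mathcal P\times\mathcal Q$. There is $\gamma>0$ such that, for all large $t$, some Borel set $E$ satisfies $P^{\otimes t}(E^c)\le e^{-\gamma t}$ for all $P\in\mathcal P$, and $Q^{\otimes t}(E)\le e^{-(a+\gamma)t}$ for all $Q\in\mathcal Q$.*

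*Proof.* For each pair $(P,Q)$, the formula gives a continuous $\varphi$ and an $\varepsilon>0$ with
$$\int\varphi\,dP>a+2\varepsilon,\qquad\int e^\varphi dQ<1.$$
These inequalities define an open rectangle containing $(P,Q)$. Take a finite subcover by such rectangles $\mathcal U_b\times\mathcal V_b$, with functions $\varphi_b$, and keep the smallest $\varepsilon$. For observations $Z_1,\dots,Z_t$, set
$$H_b=\Big\{\sum_{v\le t}\varphi_b(Z_v)\ge(a+\varepsilon)t\Big\},\qquad E=\bigcap_{Q\in\mathcal Q}\ \bigcup_{b:\,Q\in\mathcal V_b}H_b.$$
The intersection has finitely many distinct terms.

If $Q\in\mathcal V_b$, Markov's inequality gives $Q^{\otimes t}(H_b)\le e^{-(a+\varepsilon)t}$. If $P\in\mathcal U_b$, Hoeffding's inequality gives $P^{\otimes t}(H_b^c)\le e^{-ct}$, with $c>0$ independent of $P$ and $b$. For each $P\in\mathcal P$, the set $E$ contains $\bigcap_{b:P\in\mathcal U_b}H_b$, because the rectangles cover $\{P\}\times\mathcal Q$. Union bounds give the result for any $0<\gamma<\min(c,\varepsilon)$. ∎

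### 7.2. Proof of Theorem 3.2

**An attainable rate gives a testable cover.** Fix a policy satisfying (1). For each index $i=(k,C)$, with $C$ a positive integer, let $A_i$ be the set of $\theta\in\Theta_k$ at which (1) holds with constant $C$. Put $k_i=k$ and $C_i=4C$. This is a cover.

Let $j=(k',C')$ with $k'\ne k$. Take $D$ as in Lemma 7.2, with $n=2^r$ and $t=C_ir$. On $A_i$, (5) gives $\mathbb P_\theta(D^c)\le Ce^{-g(r)}$. On $A_j$, arm $k$ is suboptimal. For large $r$, the event $D$ then implies $S_n\ge n/2\ge C'\log n$, so (5) gives $\mathbb P_{\tilde\theta}(D)\le C'e^{-g(2^r/C_j)}$. By Lemma 7.2, the cover is $f^{1/2}$-testable. By Lemma 7.1, it is $f$-testable.

**A testable cover gives a policy.** By Lemma 7.1, we may take the cover to be $f^8$-testable. Let the events $E_{ijr}$ be defined for $r\ge r_{ij}\ge1$, with $r_{ij}$ so large that both error bounds are at most $1/16$.

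For an integer $x\ge0$, let $m(x)$ be the largest $m\in\{0,\dots,x\}$ such that $r_{ij}<x$ for all $i,j\le m$ with $k_i\ne k_j$. The function $m$ is nondecreasing and tends to infinity. Given $k$ and $0\le q\le p$, set
$$\mathcal I=\{i\le m(p):k_i=k,\ C_ip\le2^q\},\qquad\mathcal J=\{j\le m(p-q):k_j\ne k\}.$$
For $i\in\mathcal I$ and $j\in\mathcal J$, let $r$ be the smallest integer in $[r_{ij},p]$ such that
$$2^{p-r}C_ir\le2^q.\tag{7}$$
It exists, since $r=p$ qualifies. With $R=2^{p-r}$, the event $H_{ij}=E_{ijr}^{[R]}$ is a $(k,2^p,2^q)$-event. By (6) and (2), it has errors
$$\big(e^{-2g(Rr)},\ e^{-2g(2^p/C_j)}\big).\tag{8}$$
We run the policy of Figure 1 with
$$G_k(p,q)=\bigcup_{i\in\mathcal I}\bigcap_{j\in\mathcal J}H_{ij},$$
where an empty intersection is the sure event.

Fix $\theta\in\Theta$, and an index $i$ with $\theta\in A_i$ and $k_i=k^*$. If $k\ne k^*$ and $m(p-q)\ge i$, then $i\in\mathcal J$, so $G_k(p,q)\subset\bigcup_{i'\in\mathcal I}H_{i'i}$. Therefore
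$$\mathbb P_\theta(G_k(p,q))\le p\,e^{-2g(2^p/C_i)}.\tag{9}$$

Now let $k=k^*$, and suppose that $m(p)\ge i$ and $C_ip\le2^q$, so that $i\in\mathcal I$. Let $B$ be the maximum of $2C_i$ and the numbers $2^{r_{ij}}$ with $j<i$ and $k_j\ne k_i$. We claim that $Rr\ge2^q/B$ for every $j\in\mathcal J$.

- If $r>r_{ij}$, then (7) fails at $r-1$. This gives $2RC_ir>2^q$.
- If $r=r_{ij}$, then (7) gives $r_{ij}\ge p-q$. Since $j\le m(p-q)$, the definition of $m$ forces $i>m(p-q)$. Thus $j<i$, and $R\ge2^{q-r_{ij}}\ge2^q/B$.

By (8) and a union bound over $j$,
$$\mathbb P_\theta(G_{k^*}(p,q)^c)\le p\,e^{-2g(2^q/B)}.\tag{10}$$

Choose $d$ with $m(d)\ge i$. Let $Q$ be the smallest integer with $2^Q\ge B\log_2n$, and take $n$ so large that $Q\ge d$. Let $\xi$ be the event on which both of the following hold:

- $G_{k^*}(p,Q)$ occurs for all $Q\le p\le\log_2n$;
- $G_k(Q+d,q)$ fails for all $k\ne k^*$ and all $q\le Q$.

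By (9) and (10), for large $n$,
$$\mathbb P_\theta(\xi^c)\le\big[(\log_2n)^2+K(Q+1)(Q+d)\big]e^{-2g(\log n)}\le1/f(n),$$
because $f$ is superpolylogarithmic.

Consider the steps that begin before $n$ pulls have been made. They all have $q\le p_{k^*}\le\log_2n$. On $\xi$, any such step with $q=Q$ uses the first branch of the policy, so $q$ never exceeds $Q$. A suboptimal arm with $p_k=Q+d$ can then be doubled by neither branch. Hence, on $\xi$,
$$S_n\le K2^{Q+d}\le K2^{d+1}B\log_2n.$$
This proves (1).

**A testable cover is separated.** Set $c_i=\min\{1/(24C_i),\,1/(2g(1))\}$. Let $k=k_i\ne k_j$, $\theta\in A_i$ and $\tilde\theta\in A_j$. Assume that $\mathcal K(\nu_k,\tilde\nu_k)\le\beta_fc_j$. We must show that $\sigma_k^f(\theta,\tilde\theta)\ge c_i$.

Take $r$ large, so that $M=M_r\ge1$. Let $y_\ell=\mathcal K_M(\nu_\ell,\tilde\nu_\ell)/M$ and $y=\sum_{\ell\ne k}y_\ell$. The expression in (3) equals
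$$s_r=\frac{ry}{g(r)}=\frac{rMy}{g(2^r)}.$$
If $y>1/2$, then $s_r\ge1/(2g(1))$ by (2). Assume now that $y\le1/2$.

Define $\theta'$ by $\nu'_k=\nu_k$ and $\nu'_\ell=\nu_\ell(\,\cdot\mid L_\ell\le M)$ for $\ell\ne k$. Since $b_\ell=\nu_\ell(L_\ell>M)\le y_\ell\le1/2$,
$$\mathcal K(\nu'_\ell,\nu_\ell)=-\log(1-b_\ell)\le2y_\ell,\qquad\mathcal K(\nu'_\ell,\tilde\nu_\ell)=\int L_\ell\,d\nu'_\ell-\log(1-b_\ell)\le4My_\ell.$$

By the data processing inequality, $P(D)\le e^{-u}$ with $u>0$ implies $P'(D)\le(\mathcal K(P',P)+\log2)/u$. Apply this to the rewards that determine $E=E_{i,j,2r}$, which is a $(k,4^r,2C_ir)$-event. Comparing $\theta'$ with $\theta$ gives
$$\mathbb P_{\theta'}(E^c)\le\frac{4C_iry+\log2}{g(2r)}\le4C_is_r+o(1).$$
Comparing $\theta'$ with $\tilde\theta$ gives
$$\mathbb P_{\theta'}(E)\le\frac{4^r\beta_fc_j+8C_irMy+\log2}{g(4^r/C_j)}\le\frac12+8C_is_r+o(1).$$
In the last step we used $c_j\le1/(2C_j)$, $g(x)\ge\beta_fx$, and $4^r/C_j\ge2^r$ for large $r$. The two probabilities add up to one, so $s_r\ge1/(24C_i)-o(1)$. Combining the two cases, $\liminf s_r\ge c_i$. ∎

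### 7.3. Proof of Theorem 4.1

**Necessity.** We first show that $\theta\mapsto\mathbb P_\theta(E)$ is continuous on a cell whenever $E$ depends on finitely many rewards, say $d$. Let $\rho$ be the reference measure of the cell. For continuous $\psi:[0,1]^d\to[0,1]$ and $M>0$,
$$|\mathbb P_\theta(E)-\mathbb E_\theta\psi|\le M^d\|\mathbf 1_E-\psi\|_{L^1(\rho^{\otimes d})}+d\sup_p\int_{\{p>M\}}p\,d\rho,$$
where $p$ ranges over the densities in the cell. Choosing first $M$ and then $\psi$ makes this uniformly small. Since $\mathbb E_\theta\psi$ is continuous in $\theta$, the claim follows.

If $f$ is attainable, take an $f$-testable cover. Replace each $A_i$ by the sets $\overline{A_i\cap\Gamma}$, where $\Gamma$ ranges over the cells, keeping $k_i$ and $C_i$. By continuity, the same events have the same errors. The new cover is compact and $f$-testable, hence $f$-separated.

**Sufficiency.** Take a compact $f$-separated cover. After intersecting with the cells, we may assume that each $A_i$ lies in one cell. Let $B_i$ be the constant of that cell under (R1), and $B_i=1$ otherwise. We show that the cover is $f$-testable with $C_i=\lceil16B_i/c_i\rceil$. Fix $i,j$ with $k=k_i\ne k_j$.

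*First case: $\mathcal K(\nu_k,\tilde\nu_k)>\beta_fc_j$ on all of $A_i\times A_j$.* Apply Lemma 7.3 to $2^r$ rewards of arm $k$. It gives an event with errors $(e^{-\gamma2^r},e^{-(\beta_fc_j+\gamma)2^r})$. This suffices for large $r$, since $g(r)=O(r)$, $1/C_j\le c_j$, and $g(2^r/C_j)=(\beta_f+o(1))2^r/C_j$.

*Second case: some pair $(\theta^0,\tilde\theta^0)\in A_i\times A_j$ violates that inequality.* Then $\sigma_k^f(\theta^0,\tilde\theta^0)\ge c_i$. Lemma 3.1 excludes (R2), so (R1) holds. Let $L_\ell$ be the log-likelihood ratios of this pair, and set
$$Y_\ell=\min\Big(1,\frac{(L_\ell)_+}{M_r}\Big),\qquad W=\sum_{\ell\ne k}\ \sum_{v\le C_ir}Y_\ell(X_{\ell,v}),\qquad E=\{W\ge2g(r)\}.$$

For $\theta\in A_i$, we have $\nu_\ell\ge\nu_\ell^0/B_i$. So for large $r$, uniformly in $\theta$,
$$\mathbb E_\theta W\ge\frac{C_i}{B_i}\cdot\frac{c_i}2\,g(r)\ge8g(r).$$
Since $e^{-u}\le1-u/2$ on $[0,1]$, independence gives $\mathbb E_\theta e^{-W}\le e^{-4g(r)}$. Thus $\mathbb P_\theta(E^c)\le e^{-2g(r)}$.

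For $\tilde\theta\in A_j$,
$$\int e^{M_rY_\ell}d\tilde\nu_\ell\le B_j\int\max(1,e^{L_\ell})\,d\tilde\nu^0_\ell\le2B_j.$$
Markov's inequality gives $\mathbb P_{\tilde\theta}(E)\le(2B_j)^{KC_ir}e^{-2g(2^r)}$. This is at most $e^{-g(2^r/C_j)}$ for large $r$, because $g(2^r)/r\to\infty$.

The cover is therefore $f$-testable, and Theorem 3.2 applies. Finally, any $f$-separated cover of a countable set can be refined into singletons, which gives the last assertion. ∎

### 7.4. Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3, part 1.** Take an $n^\beta$-separated cover, and $j$ with $\tilde\theta\in A_j$ and $k_j=k^*(\tilde\theta)$. Every $\theta$ in the infimum has $\sigma^f_k(\theta,\tilde\theta)=0$. So (4) gives $d_k(\tilde\theta)\ge\beta c_j$.

Conversely, index sets by an arm $k$, an integer $m$ and a support for each arm. The corresponding set consists of the $\theta\in\Theta_k$ with these supports, with all nonzero masses at least $1/m$, and with $d_\ell(\theta)\ge1/m$ for all $\ell\ne k$. The closures form a compact cover. Taking closures preserves the supports and the bound on the masses. Put $c_i=1/(2\beta m_i)$, and let $k_i\ne k_j$. There are three cases.

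- For arm $k_i$, the support in $A_i$ is not contained in the support in $A_j$. Then the divergence in (4) is infinite.
- The inclusion fails for another arm. Then $\sigma^f_{k_i}\ge1/(\beta m_i)$ by Lemma 3.1.
- All inclusions hold. Then the divergence in (4) is continuous on $A_i\times A_j$, and is at least $1/m_j>\beta c_j$ on a dense subset, hence everywhere.

The cover is thus separated, and Theorem 4.1 applies.

**Corollary 4.3, part 2.** We may restrict compact covers to environments supported in $\mathcal X$. For $\beta_f=0$, Lemma 3.1 shows that (4) then fails exactly when $\nu_{k_i}=\tilde\nu_{k_i}$ and $\nu_\ell\ll\tilde\nu_\ell$ for all $\ell$. This does not depend on $f$. Theorem 4.1 and Lemma 2.1 give the result.

**Corollary 4.4.** The first statement follows from Corollary 4.3, since $d_k(\tilde\theta)>0$ exactly when $\tilde\mu_k\notin\overline{W_k}$.

For the second, intersect compact covers with the sets of Bernoulli environments whose means lie in $[1/m,1-1/m]$. Condition (4) becomes $\mu_{k_i}\ne\tilde\mu_{k_i}$. Given a separated cover, project on coordinate $k$ the union of the sets with $k_i=k$, and the union of those with $k_i\ne k$. This gives disjoint $F_\sigma$ sets containing $W_k$ and $V_k$.

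Conversely, let $W'_k\supset W_k$ and $V'_k\supset V_k$ be disjoint $F_\sigma$ subsets of $(0,1)$. The set $\{\mu_k\in W'_k,\ \mu_\ell\in V'_\ell\text{ for }\ell\ne k\}$ contains $\Theta_k$ and is a countable union of compact sets. Assigning arm $k$ to these compact sets gives a separated cover. ∎

### 7.5. Proof of Theorem 5.1

We use an auxiliary condition.

$(*)$ There is a cover such that, whenever $k_i\ne k_j$ and $m\ge3$ is an integer, some $(k_i,s,t)$-event with $s,t\ge1$ has errors $(1/16,e^{-mt})$.

**(i) implies (ii).** By Lemma 2.1, some policy $\pi$ attains a rate $f$. Integrating (5) shows that $\mathbb E_\theta S_N=O(\log N)$ under $\pi$.

Let $N(n)$ be the smallest integer $N\ge2$ with $g(\sqrt N)\ge2\log n$. It is nondecreasing and tends to infinity. Since $g(x)/\log x\to\infty$, the function $h(n)=\log N(n)$ is $o(\log n)$.

Define a new anytime policy as follows. At round $n$, if $\pi$ has made fewer than $N(n)$ pulls, let it make one more. Otherwise, pull the arm that $\pi$ has pulled most often, and hide the reward from $\pi$. The schedule is deterministic, and the history seen by $\pi$ has its usual law.

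Up to time $n$, rounds of the first kind contribute $O(h(n))$ expected suboptimal pulls. At a round $n$ of the second kind, $\pi$ has made exactly $N=N(n)$ pulls. The chosen arm is suboptimal only if at least $N/K$ of these were suboptimal. By (5), for large $n$, this has probability at most
$$Ce^{-g(N/(2CK))}\le Ce^{-g(\sqrt N)}\le C/n^2.$$
These probabilities are summable, which proves (ii). Clearly (ii) implies (iii).

**(iii) implies $(*)$.** We may assume $h\ge1$. For $i=(k,C)$, let $A_i$ be the set of $\theta\in\Theta_k$ with $\mathbb E_\theta S_n\le Ch(n)$ for all $n$. Let $j=(k',C')$ with $k'\ne k$. Apply Lemma 7.2 to the policy with horizon $n$, with $t=\lceil32Ch(n)\rceil$. For large $n$ we have $t\le n/2$, and Markov's inequality gives errors $(1/16,\,4C'h(n)/n)$. For fixed $m$, $e^{-mt}=n^{-o(1)}$, so a large $n$ gives $(*)$.

**$(*)$ implies (i).** Choose an event for each $(i,j,m)$. Let $\tau_m$ bound the sizes $s,t$ of the events with parameter $m$ and $i,j\le m$. For large $r$, let $m_r$ be the largest $m\in[3,r]$ with $\tau_m\le\sqrt r$. Then $m_r\to\infty$.

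For $i,j\le m_r$, take the event $E$ with parameter $m_r$, and let $R=\lfloor r/t\rfloor$. Then $R\ge r/(2t)\ge\sqrt r/2$ and $Rs\le r^{3/2}\le2^r$. So $E^{[R]}$ is a $(k_i,2^r,r)$-event. By (6), it has errors
$$\big(e^{-\sqrt r/4},\ e^{-m_rr/8}\big).$$
Lemma 2.1 gives a rate with $g(r)\le\sqrt r/4$ and $g(2^r)\le m_rr/8$ for large $r$. The cover is testable for this rate, with all $C_i=1$. Theorem 3.2 gives (i).

**Condition (iv).** Corollary 3.3 shows that (i) implies (iv). Conversely, assume (iv), and let $\Theta$ be a countable union of compact sets. Each $\Theta_k$ is relatively open in $\Theta$, so there is a compact cover with $A_i\subset\Theta_{k_i}$.

Fix $k=k_i\ne k_j$ and $m\ge3$. For integers $w\ge1$, the sets
$$\Big\{(\theta,\tilde\theta):\ w\,\mathcal K(\nu_k,\tilde\nu_k)+\sum_{\ell\ne k}\mathcal K(\nu_\ell,\tilde\nu_\ell)>m\Big\}$$
are open and increase with $w$. By (iv) they cover $A_i\times A_j$, so one of them contains it. For this $w$, apply Lemma 7.3 with $a=m$ to the laws $\nu_k^{\otimes w}\otimes\bigotimes_{\ell\ne k}\nu_\ell$, which depend continuously on the environment. For large $t$, we obtain a $(k,wt,t)$-event with errors $(1/16,e^{-mt})$. This is $(*)$. ∎

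### 7.6. Proof of Proposition 6.1

The stated condition is equivalent to $g(2^r)=O(r^2)$.

Assume it holds, and use the cover by two sets given in Section 6.3. Let $t=Cr$ with $C$ even, and let $E$ be the event that the first $t$ rewards of arm 2 are distinct. Then $\mathbb P_\theta(E)=1$. Under $\theta_x$, the event $E$ requires at least $t/2$ draws from the terms of index $v\ge t/2$, whose total weight is at most $2^{-t/2}$. Hence $\mathbb P_{\theta_x}(E)\le2^{t-t^2/4}$, which is at most $e^{-g(2^r)}$ for large $C$ and $r$. In the other direction, the event that one of the first $2^r$ rewards of arm 2 equals $1$ has errors $(4^{-2^r},0)$. So the cover is $f$-testable.

Conversely, take any $f$-testable cover, with $\theta\in A_i$ and $k_i=1$. For some $j$ with $k_j=2$, the set $Z=\{x:\theta_x\in A_j\}$ has positive outer measure for $\lambda^{\otimes\mathbb N}$. Fixing the rewards of arm 1 at $5/8$ identifies $E_{ijr}$ with a Borel set $H_r\subset[0,1]^t$, where $t=C_ir$, and $\lambda^{\otimes t}(H_r)\to1$. So for each large $r$, some $x\in Z$ has $(x_1,\dots,x_t)\in H_r$. For this $x$,
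$$e^{-g(2^r/C_j)}\ge\mathbb P_{\theta_x}(E_{ijr})\ge\prod_{v=1}^t2^{-v-2}.$$
Thus $g(2^r/C_j)=O(r^2)$, and $g(2^r)=O(r^2)$ by (2). ∎
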